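\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Characterising the Dominant Faces of Zero-Error Multiple Access Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether the zero-error capacity regions of multiple access channels have simple shapes was left open by Zafzouf, Nair and Evans. The question is settled here for the \emph{dominant face}, the set of achievable rate tuples with the largest sum of private rates. For finite noisy channels without feedback, with a common message and any fixed number $M\geq2$ of transmitters, the sets that occur as dominant faces are determined exactly, up to adding one constant to all private rates. Apart from the evident geometric conditions, the only restriction is that the set have a $\Pi_2$ description in the arithmetical hierarchy. With two transmitters, the face can therefore be a half-disc, or have an arc with a dense set of corners. Finally, a fixed two-transmitter channel is obtained for which membership of rational rate triples is $\Pi_2$-complete, and another whose private-message region has no finite-letter formula, even with arbitrary real constants.
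\end{abstract}

\section{Introduction}
In a \emph{multiple access channel} (MAC), several transmitters share one receiver. With two transmitters and a common message, the ordinary capacity region was found by Slepian and Wolf \cite{SW}. It is described by four mutual information inequalities and one auxiliary variable of bounded cardinality. Such a description limits the geometry. The region is definable in the o-minimal structure $\R_{\exp}$ \cite{Wilkie}, so that, for instance, each of its plane sections has finitely many corners.

Worst-case estimation and control call instead for the \emph{zero-error capacity} \cite{Shannon,MS}. For linear plants observed through a MAC, the zero-error capacity region $\mcC_0$ determines, up to its boundary, which vectors of topological entropies permit bounded estimation errors \cite{ZNF}. Zafzouf, Nair and Evans \cite{ZNE} expressed $\mcC_0$ through nonstochastic information, as a union of cuboids over all block-lengths, and asked whether such unions have geometrically simple shapes. Zhang \cite{Zhang} determined when the two-user region degenerates to segments or to a point. Beyond this, little is known about its shape, and even for the binary adder channel only bounds are available \cite{OS,Yu}.

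In this paper we find all the shapes that the dominant face of $\mcC_0$ can take for finite noisy channels (Theorem~\ref{thm:main}). As an example, let $\psi:[-1,1]\to[0,\infty)$ be any computable concave function. Then there are a finite two-transmitter MAC and an integer $c$ such that the private rates $R^1,R^2$ have largest sum $2c$, and the common rate $R^0\geq 0$ obeys the exact law
\begin{equation}
(R^0,\,c+s,\,c-s)\in\mcC_0\iff |s|\leq1\ \text{ and }\ R^0\leq\psi(s).\label{eq:psi}
\end{equation}
The alphabets depend on $\psi$, but one memoryless channel reproduces the whole curve.

The statement is modelled on the characterisation of entropies of tilings by Hochman and Meyerovitch \cite{HM}. Related classifications are known for limit measures of cellular automata, where $\Pi_2$ compact sets also appear \cite{HS}, for frequencies in sofic shifts \cite{CGPV}, and for linear images of entropy cones \cite{cones}. In information theory, Leditzky \emph{et al.} \cite{LALS} encoded nonlocal games in MACs, and Wydaeghe \cite{Wyd} showed that the capacities of Gaussian relay networks are the nonnegative lower semicomputable numbers. Closest in method is the proof by Xiao \cite{Xiao} that quantum capacity is uncomputable. There, as here, the positions in a block serve as the points of a finite permutation action, to which the tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} are applied. These capacity results concern the value or approximation of a number, whereas a whole face is prescribed below. The new ingredients are a classical MAC whose optimal zero-error codes must obey a given local rule, and a single local rule that runs infinitely many tests.

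The paper proceeds as follows. Section~\ref{sec:model} gives the model and the notion of a $\Pi_2$ set. Section~\ref{sec:face} states the main result and reduces it to a question about local rules, with converse and achievability proofs. That question is answered in Section~\ref{sec:rules}. Section~\ref{sec:two} draws consequences for two transmitters, and Section~\ref{sec:conclusion} concludes.

\section{Zero-Error Communication over MACs and $\Pi_2$ Sets}\label{sec:model}

\subsection{System Model}
We use the model of \cite{ZNE,ZNF}. A \emph{finite MAC} with $M\geq2$ transmitters is a map
\[
Y_i=f(X^1_i,\ldots,X^M_i,Z_i),\qquad i=1,2,\ldots,
\]
in which all alphabets are finite and the noise $Z_i$ may take any value at any time. There are a common message $m^0$ and private messages $m^1,\ldots,m^M$, with $m^j\in[1:\mu^j]$. Transmitter $j$ sends a word of length $n$ determined by $(m^0,m^j)$, without feedback. The code has \emph{zero error} if distinct message tuples have disjoint sets of possible outputs. Its rates are $(\log\mu^j)/n$, with logarithms to base two.

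The region $\mcC_0$ is the closure of the set of nonnegative tuples $R=(R^0,\ldots,R^M)$ that are dominated by the rates of some zero-error code. It is compact and, by concatenation of codes, convex.

\begin{definition}[Dominant Face]
Let $\sigma(R):=R^1+\cdots+R^M$. The \emph{dominant face} of a MAC is the set of points of $\mcC_0$ at which $\sigma$ is largest.
\end{definition}

\subsection{Descriptions of Compact Sets}
A property of a finite object $Q$ is $\Pi_2$ if it can be written as $\forall j\,\exists k\ \phi(Q,j,k)$ with $\phi$ decidable.

\begin{definition}[$\Pi_2$ Sets]
A compact set $K\subset\R^m$ is $\Pi_2$ if ``$Q$ meets $K$'' is a $\Pi_2$ property of rational polytopes $Q$.
\end{definition}

\emph{Remark:} Every compact set with a computable distance function is $\Pi_2$, and so are many noncomputable sets. Coordinate projections of $\Pi_2$ sets are $\Pi_2$, as is seen by replacing $Q$ with $Q\times[-b,b]$ for a fixed large integer $b$.

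\section{Local Rules and the Dominant Face}\label{sec:face}

\subsection{Preliminaries on Local Rules}
\begin{definition}[Local Rule]
A \emph{local rule} $\mcL$ consists of
\begin{itemize}
\item a ball $W$ of positive radius in a nontrivial finitely generated free group, whose identity is denoted $\eps$;
\item a finite set $\Gamma$ of colours and a weight function $\theta:\Gamma\to\Z^m$;
\item a set $T\subseteq\Gamma^W$ of allowed views and, for each $t\in T$, a set $\Eq(t)\subseteq W\times W$.
\end{itemize}
A \emph{model} is a nonempty finite set $V$ with one permutation for each generator and a colouring $\gamma:V\to\Gamma$. A point $v$ is \emph{satisfied} if its view $t=(\gamma(wv))_{w\in W}$ lies in $T$, and $wv=w'v$ for all $(w,w')\in\Eq(t)$.
\end{definition}

\begin{definition}[Frequency Set]
The \emph{frequency set} $\Fr(\mcL)$ consists of all limits of the average weight $|V|^{-1}\sum_v\theta(\gamma(v))$ along sequences of models whose fraction of unsatisfied points tends to zero.
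\end{definition}

\subsection{Characterisation of Dominant Faces}
The main result can now be stated.

\begin{theorem}\label{thm:main}
Fix $M\geq2$, and let $K\subset\R^{M+1}$ be a set on which $\sigma$ vanishes. The following are equivalent.
\begin{enumerate}
\item For some real $c$, the set $K+(0,c,\ldots,c)$ is the dominant face of a finite MAC with $M$ transmitters.
\item The set $K$ is nonempty, compact, convex and $\Pi_2$, and every $p\in K$ satisfies $p^0\geq0$ and $(0,p^1,\ldots,p^M)\in K$.
\end{enumerate}
When these hold, $c$ can be taken to be an integer.
\end{theorem}

\emph{Remarks:} The last condition in 2) says only that the common message may be discarded. Taking $p^0=0$ throughout $K$ gives the result without a common message. For example, with three transmitters every nonempty compact convex $\Pi_2$ set in the plane $\sigma=0$ occurs.

The theorem follows from two results. The first is proved in this section and the second in Section~\ref{sec:rules}.

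\begin{theorem}\label{thm:channel}
Let $\mcL$ be a local rule with $\Fr(\mcL)\neq\emptyset$, whose weights $\theta=(\theta^0,\ldots,\theta^M)$ satisfy $\theta^0\geq0$ and $\sigma(\theta)=0$. There are an integer $c\geq2$ and a finite MAC with dominant face
\begin{equation}
\left\{(R^0,c+p^1,\ldots,c+p^M):\ p\in\Fr(\mcL),\ 0\leq R^0\leq p^0\right\}.\label{eq:face}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rules}
Let $K$ be a nonempty compact convex $\Pi_2$ subset of a box with integer corners. Then $K=\Fr(\mcL)$ for a local rule $\mcL$ whose weights lie in that box.
\end{theorem}

\textit{Proof of Theorem~\ref{thm:main}.} Assume 1). Only the $\Pi_2$ property needs an argument. Let $\mcR$ be the set of nonnegative rational tuples dominated by the rates of a zero-error code. It is computably enumerable and dense in $\mcC_0$. Write $\bar R$ for $R$ with $\sigma(R)/M$ subtracted from each private rate. By compactness, a rational polytope $Q$ meets $K$ if and only if
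\[
\forall k\geq1\ \ \forall R'\in\mcR\ \ \exists R\in\mcR:\quad \sigma(R)>\sigma(R')-1/k,\quad \mathrm{dist}_\infty(\bar R,Q)<1/k.
\]
Quantifying over positions in the enumeration of $\mcR$ shows that this is $\Pi_2$.

Assume 2). Delete the last coordinate of $K$ and apply Theorem~\ref{thm:rules}, using a box on which $p^0\geq0$. Append the weight $\theta^M:=-\theta^1-\cdots-\theta^{M-1}$. The resulting rule has frequency set $K$. By convexity and the last condition in 2), the set \eqref{eq:face} is $K+(0,c,\ldots,c)$. \hfill$\square$

\subsection{The Channel of a Local Rule}
We now prove Theorem~\ref{thm:channel}. The idea is that time instants will be the points of a model. Transmitters 1 and 2 each send two free bits per instant, and also announce the bits that they claim to send at neighbouring instants. These claims are hidden from the receiver, but decide how a supply of bit pipes is shared. The sharing stays constant only when the claims come from permutations that obey the rule.

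A \emph{sign vector} is an element $a=(a_{w,s})$ of $\{\pm1\}^{W\times\{1,2\}}$. Its \emph{address} is $(a_{\eps,1},a_{\eps,2})$. The other entries are indexed by the set of \emph{tracks} $I:=(W\setminus\{\eps\})\times\{1,2\}$. For $t\in T$, consider the following bilinear forms, where $[\cdot]$ denotes an indicator:
\begin{align}
&[t(w)=g]\,a_{w,1}b_{w,2}-[t(\eps)=g]\,a_{\eps,1}b_{\eps,2}, && w\in W\setminus\{\eps\},\ g\in\Gamma,\label{eq:colour}\\
&a_{u,1}b_{vu,2}-a_{\eps,1}b_{v,2}, && u,v,vu\in W,\label{eq:product}\\
&[(w,w')\in\Eq(t)]\,(a_{\eps,1}b_{w,2}-a_{\eps,1}b_{w',2}), && w,w'\in W.\label{eq:equal}
\end{align}
Number them $\rho_{t,1},\rho_{t,2},\ldots$ in an order independent of $t$, and set $\rho_t:=\sum_r3^r\rho_{t,r}$. Define
\begin{equation}
q_t(a,b):=\sum_{(w,s)\in I}\lambda_{w,s}\left(a_{\eps,s}b_{\eps,s}-a_{w,s}b_{w,s}\right)+\rho_t(a,b)-\rho_t(b,a).\label{eq:q}
\end{equation}
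Here the $k$-th track has weight $\lambda=\Lambda+|W|^k$, where $\Lambda$ is an integer larger than both $|W|^{|I|+1}$ and $2\max_{t,a,b}|\rho_t(a,b)|$. These weights have two properties.

\begin{itemize}
\item[(P1)] If $a$ and $b$ have the same address, then $q_t(a,b)\geq\sum_{j\in I}(1-a_jb_j)$. For $a=b$ both sides vanish. Otherwise some $1-a_jb_j$ equals $2$, and its weight outweighs the last two terms of \eqref{eq:q}. Both sides are affine in each track entry, so (P1) remains true for track entries in $[-1,1]$.
\item[(P2)] For each $s$, the only multiset of tracks with total weight $\sum_{w\neq\eps}\lambda_{w,s}$ is $\{(w,s):w\neq\eps\}$. Indeed, the size of $\Lambda$ forces the multiset to have $|W|-1$ elements. Expansion in base $|W|$ then gives its multiplicities.
\end{itemize}

Expand \eqref{eq:q}, without cancelling, into a list of signed monomials $\pm a_jb_{j'}$, repeated according to their integer coefficients. The list has even length. By appending pairs $\pm a_{\eps,1}b_{\eps,1}$, give the lists for all $t$ a common length $2L$. Fix an integer $h\geq\max|\theta^j|$ and put $c:=h+L+2$. We abbreviate $\theta(t(\eps))$ to $\theta(t)$.

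A \emph{pipe} takes one input bit and produces one output bit. When \emph{open} it delivers its input, and when \emph{closed} it delivers an arbitrary noise bit. The channel is defined as follows.
\begin{itemize}
\item Transmitters 1 and 2 input \emph{tags} $t,t'\in T$ and sign vectors $a,b$ respectively. Every transmitter inputs one bit for each pipe that it owns. The receiver observes the two addresses and the outputs of all pipes.
\item If $t\neq t'$, all pipes are closed. The remaining items apply when $t=t'$.
\item Transmitters 1 and 2 each own $2L$ \emph{switched} pipes. The $\ell$-th pipe of transmitter 1 is open exactly when the $\ell$-th signed monomial of $q_t(a,b)$ equals $+1$, and that of transmitter 2 exactly when it equals $-1$. The numbers open are thus $L\pm q_t(a,b)/2$.
\item Each transmitter $j$ owns $2c$ \emph{direct} pipes. The first $h+\theta^j(t)$ are open if $j\leq2$, and the first $c+\theta^j(t)$ if $j\geq3$.
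\item There are $h$ \emph{common} pipes, for each of which transmitters 1 and 2 both supply a bit. Such a pipe is open exactly when it is among the first $\theta^0(t)$ and the two bits agree.
\end{itemize}

Over a block of length $n$, let $O^j$ count the open pipes of transmitter $j$, and $O^0$ the open common pipes. Let $\Delta$ count the instants with unequal tags. Since $\sigma(\theta)=0$,
\begin{equation}
O^1+\cdots+O^M=(Mc-4)(n-\Delta).\label{eq:total}
\end{equation}

\subsubsection{Proof of Converse}
Let $R\in\mcC_0$ have $\sigma(R)\geq Mc$. We show that $R$ belongs to \eqref{eq:face}. Take zero-error codes with $n\to\infty$ whose rates tend to $R$. The rule is fixed, and all $o(n)$ terms below are uniform in the addresses and couplings that appear.

We repeatedly use the following packing bound. If $N$ disjoint subcubes of a binary cube have codimensions $d_1,\ldots,d_N$, then $\sum_k2^{-d_k}\leq1$. By Jensen's inequality, $\log N$ is at most their average codimension.

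\paragraph{Counting}
The possible outputs of a message tuple form a subcube of codimension $4n+\sum_{j=0}^MO^j$. The packing bound and \eqref{eq:total} give $\E O^0\geq nR^0-o(n)$ for uniform messages. For a codeword $\alpha$ of transmitter 1, let $\Theta(\alpha)\in[0,hn]$ be the sum of $\theta^0$ over its tags, so that $O^0\leq\Theta(\alpha)$. Fix a common message for which the mean of $\Theta$ is at least $nR^0-o(n)$. At least a fraction $1/(hn+1)$ of the codewords have $\Theta$ no smaller than this mean minus one. Keep only these, at a cost of $O(\log n)$ bits. Every remaining codeword satisfies
\begin{equation}
\Theta(\alpha)\geq nR^0-o(n).\label{eq:common}
\end{equation}

For $x,y\in\{\pm1\}^{2n}$, let $A_x$ and $B_y$ be the sets of codewords of transmitters 1 and 2 with address sequences $x$ and $y$. Sorting their sizes into $O(n)$ dyadic ranges gives nonempty sets $S,S'$ and integers $k_1,k_2$ with
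\[
\lfloor\log|A_x|\rfloor=k_1\ \ (x\in S),\qquad \lfloor\log|B_y|\rfloor=k_2\ \ (y\in S'),
\]
\[
\log|S|+k_1=nR^1+o(n),\qquad \log|S'|+k_2=nR^2+o(n).
\]
For $j\geq3$ put $k_j:=\log\mu^j$.

Fix the codewords of all transmitters except the first. On every pipe not owned by transmitter 1, open or closed, the receiver may be shown the bit supplied by another transmitter. The members of $A_x$ must therefore give disjoint subcubes on the pipes of transmitter 1 alone. The same reasoning applies to transmitter 2. For $j\geq3$, transmitter $j$ affects only the outputs of its own $O^j$ open pipes. Hence, for each $(x,y)\in S\times S'$ and $(\alpha,\beta)$ uniform on $A_x\times B_y$, we have $k_j\leq\E O^j$ for all $j\geq1$. Summing,
\[
n\sigma(R)-\log|S|-\log|S'|-o(n)\leq\sum_jk_j\leq(Mc-4)(n-\E\Delta).
\]
As $\log|S|,\log|S'|\leq2n$, it follows that $\sigma(R)=Mc$ and that all these bounds are tight to within $o(n)$. That is,
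\begin{equation}
\log|S|=2n-o(n),\quad\log|S'|=2n-o(n),\quad \E\Delta=o(n),\quad \E O^j=k_j+o(n).\label{eq:tight}
\end{equation}

\paragraph{A Common Tag Sequence}
Fix $(x_0,y_0)\in S\times S'$. Some $\alpha_0\in A_{x_0}$ has tags at mean Hamming distance $o(n)$ from those of a uniform member of $B_{y_0}$. Call its tags $t_1,\ldots,t_n$. By \eqref{eq:tight} and the triangle inequality, the tags of a uniform member of any $A_x$, $x\in S$, are at mean distance $o(n)$ from this sequence. The same then holds for any $B_y$, $y\in S'$.

Let $\bar a_i(x)$ and $\bar b_i(y)$ be the mean sign vectors at time $i$ over $A_x$ and $B_y$. Put
\[
p:=\frac1n\sum_i\theta(t_i),\qquad F(x,y):=\sum_iq_{t_i}\big(\bar a_i(x),\bar b_i(y)\big).
\]
Since $q_t$ is bilinear, $\E O^1=n(L+h+p^1)+F(x,y)/2+o(n)$. Also $k_1=n(R^1-2)+o(n)$. Therefore
\begin{equation}
F(x,y)=\kappa+o(n)\ \text{ on }S\times S',\qquad \kappa:=2n(R^1-c-p^1).\label{eq:kappa}
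\end{equation}
Similarly $R^j=c+p^j+o(1)$ for $j\geq3$, while \eqref{eq:common} gives $R^0\leq p^0+o(1)$. It remains to prove that $\kappa=o(n)$, and that $i\mapsto t_i(\eps)$ colours a model with $o(n)$ unsatisfied points. For then $R^2=c+p^2+o(1)$ follows from $\sigma(R)=Mc$, and any limit point of $p$ lies in $\Fr(\mcL)$.

\paragraph{Balance}
We use blowing-up, as did Dueck \cite{Dueck} for the maximal-error MAC. Let $D$ be the mean Hamming distance from a uniform $x\in\{\pm1\}^{2n}$ to $S$. The bounded differences inequality \cite{McD} gives $|S|2^{-2n}\leq e^{-D^2/n}$, so $D=o(n)$. For $x\notin S$, define the track entries of $\bar a(x)$ to be those at a nearest point of $S$, and let its addresses be $x$. Extend $\bar b$ in the same way. Then \eqref{eq:kappa} yields
\begin{equation}
\E F(x,y)=\kappa+o(n)\quad\text{for every coupling of a uniform $x$ with a uniform $y$.}\label{eq:balance}
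\end{equation}
This relation survives any change of the track entries whose total expected absolute size is $o(n)$.

For the coupling $y=x$, (P1) gives
\[
\E F\geq\sum_i\sum_{j\in I}\E\big(1-\bar a_{i,j}(x)\bar b_{i,j}(x)\big)\geq0.
\]
For $y=-x$, it gives $\E F\leq0$, because $q_t(a,b)=-q_t(a,-b)$. Thus $\kappa=o(n)$, and the double sum above is $o(n)$.

Let $f_{i,j}(x)\in\{\pm1\}$ be the sign of $\bar a_{i,j}(x)$, taking $+1$ at zero. Both $|\bar a_{i,j}-f_{i,j}|$ and $|\bar b_{i,j}-f_{i,j}|$ are at most $2(1-\bar a_{i,j}\bar b_{i,j})$. We may therefore replace the track entries of both $\bar a$ and $\bar b$ by the same Boolean functions $f_{i,j}$.

\paragraph{Each Entry Copies One Address Bit}
Let the pairs of corresponding bits of $x$ and $y$ be independent, each with correlation $\eta$. This coupling is exchangeable, so the last two terms of \eqref{eq:q} cancel in expectation. Write $\omega_k(f)$ for the sum of the squared Fourier coefficients of $f$ of degree $k$. Then \eqref{eq:balance} reads
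\[
\sum_i\sum_{j\in I}\lambda_j\Big(\eta-\sum_{k\geq0}\eta^k\omega_k(f_{i,j})\Big)=o(n).
\]
Taking $\eta=0$ gives $\sum_{i,j}\omega_0(f_{i,j})=o(n)$. For $\eta=1/2$ the bracket is at least $(1-\omega_1)/4-\omega_0$. Hence $\sum_{i,j}(1-\omega_1(f_{i,j}))=o(n)$.

The Friedgut--Kalai--Naor theorem \cite{FKN} states that a $\pm1$-valued function $f$ on a cube agrees with some coordinate, or with its negative, outside a fraction $C(1-\omega_1(f))$ of the cube, where $C$ is an absolute constant. So we may assume that each $f_{i,j}$ is, up to sign, a single bit $x_{k,s}$. We say that it \emph{reads} the index $(k,s)\in[1:n]\times\{1,2\}$.

\paragraph{Each Track Is a Permutation}
Now $F(x,y)=x^{\top}Qy$ for an integer matrix $Q$. Choose a maximal set of nonzero entries of $Q$ lying in distinct rows and distinct columns. For each chosen entry $Q_{\xi\zeta}$ set $y_\zeta=\mathrm{sign}(Q_{\xi\zeta})x_\xi$, and draw the other bits of $y$ independently. Under this coupling, $\E F$ is the sum of the absolute values of the chosen entries. So there are only $o(n)$ of them, and by maximality
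\begin{equation}
Q_{\xi\zeta}=0\ \text{ whenever $\xi$ and $\zeta$ lie outside a set of $o(n)$ exceptional indices.}\label{eq:sparse}
\end{equation}

The last two terms of \eqref{eq:q} contribute an antisymmetric matrix to $Q$. The diagonal entry at $(k,s)$ is therefore $\sum_{w\neq\eps}\lambda_{w,s}$, minus the sum of $\lambda_j$ over all $f_{i,j}$ that read $(k,s)$. By \eqref{eq:sparse} and (P2), each nonexceptional index $(k,s)$ is read exactly once by each track $(w,s)$. After changing $o(n)$ of the functions, we thus have
\[
f_{i,(w,s)}(x)=\pm x_{\pi_{w,s}(i),\,s}
\]
for permutations $\pi_{w,s}$ of $[1:n]$. Let $\pi_{\eps,s}$ be the identity.

\paragraph{The Rule Is Satisfied}
Relation \eqref{eq:balance} still holds, so \eqref{eq:sparse} holds for the new matrix $Q$. The first sum in \eqref{eq:q} now contributes nothing to it. The block of $Q$ with rows $(\cdot,1)$ and columns $(\cdot,2)$ equals $\sum_r3^rQ_r$, where $Q_r$ is the matrix contributed by the forms $\rho_{t_i,r}$, $i\in[1:n]$.

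Each $Q_r$ is a sum of two matrices, one for each term of its form. Each of these two has entries in $\{0,\pm1\}$, with at most one nonzero entry per row and column. A sum $\sum_r3^rd_r$ with integers $|d_r|\leq2$ vanishes only if every $d_r$ does. Hence every $Q_r$ has $o(n)$ nonzero entries. All but $o(n)$ occurrences of its first term must then share their position with an occurrence of its second term.

Consequently, for all but $o(n)$ instants $i$:
\begin{itemize}
\item by \eqref{eq:colour}, $\pi_{w,1}(i)=\pi_{w,2}(i)=:\pi_w(i)$, and $t_{\pi_w(i)}(\eps)=t_i(w)$;
\item by \eqref{eq:product}, $\pi_{vu}(i)=\pi_v(\pi_u(i))$ whenever $u,v,vu\in W$;
\item by \eqref{eq:equal}, $\pi_w(i)=\pi_{w'}(i)$ for all $(w,w')\in\Eq(t_i)$.
\end{itemize}
Let each generator $g$ act by $\pi_{g,1}$, and give $i$ the colour $t_i(\eps)$. By the second item, each $w\in W$ acts as $\pi_w$ outside $o(n)$ points. By the other two, all but $o(n)$ points $i$ have view $t_i$ and are satisfied. This completes the converse.

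\subsubsection{Proof of Achievability}
Let $p\in\Fr(\mcL)$. Take models on $[1:n]$ with $o(n)$ unsatisfied points and average weight tending to $p$. By using disjoint copies we may assume $n\to\infty$.

\paragraph{Codebook Generation}
At time $i$, transmitters 1 and 2 both use the view of $i$ as their tag, or a fixed member of $T$ if $i$ is unsatisfied. Transmitter 1 encodes $2n$ private bits as $x$ and at time $i$ sends $a_{w,s}=x_{wi,s}$. Transmitter 2 does the same with $y$.

All but $o(n)$ of the $2Ln$ signed monomials can be put in pairs that are negatives of each other, identically in $(x,y)$:
\begin{itemize}
\item in the first sum of \eqref{eq:q}, the negative term of track $(w,s)$ at time $i$ is paired with its positive term at time $wi$;
\item the positive term of \eqref{eq:colour} at time $i$ is paired with its negative term at time $wi$, provided both points are satisfied;
\item the positive term of \eqref{eq:product} at time $i$ is paired with its negative term at time $ui$;
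\item the two terms of \eqref{eq:equal} at a satisfied time are paired with each other, as are the padding terms.
\end{itemize}
The terms of $\rho_t(b,a)$ are paired likewise. This cancellation is an instance of the mass transport principle \cite{AL}.

For each pair, transmitters 1 and 2 each place one new private bit in both of their corresponding switched pipes. The open direct pipes, whose positions are fixed by the tags, carry further private bits. The first $\theta^0(t)$ common pipes carry bits of the common message, supplied identically by both transmitters.

\paragraph{Zero Error}
The receiver observes $x$ and $y$, and can therefore compute which pipes are open. In each pair, each of the two transmitters has exactly one open pipe. All bits are thus recovered, whatever the noise. The rates tend to $2+L+h+p^j=c+p^j$ for $j=1,2$, to $c+p^j$ for $j\geq3$, and to $p^0$ for the common message. So the set \eqref{eq:face} lies in $\mcC_0$. It is nonempty and has $\sigma=Mc$, and by the converse it is the dominant face. \hfill$\square$

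\section{Frequency Sets of Local Rules}\label{sec:rules}
This section proves Theorem~\ref{thm:rules}. A $\Pi_2$ description demands that infinitely many machines halt. Each demand is turned into a test on permutations, and a tiling schedules all the tests within one rule.

\subsection{Tilings and Permutation Tests}
A subshift is \emph{effectively closed} if it is defined by a computably enumerable list of forbidden words.

\begin{fact}[{\cite[Theorem 1]{DRS}; also \cite{AS}}]\label{fact:tiles}
For every effectively closed subshift $X$ of bi-infinite sequences, there is a finite set of Wang tiles, each labelled by a symbol, with the following property. The label arrays of the tilings of $\Z^2$ are exactly the arrays whose rows all equal one and the same member of $X$.
\end{fact}

A \emph{test} is a nonempty list $w_1,\ldots,w_k$ of words in a free group, with a set of accepted strings in $\{0,1\}^k$. A point $v$ of an action \emph{passes} if the string $([w_iv=v])_{i=1}^k$ is accepted.

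\begin{fact}[{\cite[Theorems 7.3, 7.4]{BCLV} with \cite[Theorem 2.31]{BCV}}]\label{fact:tests}
From a Turing machine one can compute a test such that the following hold. If the machine halts, there is a nonempty finite action in which every point passes. Otherwise there is $\delta>0$ such that at least a fraction $\delta$ of the points fail in every finite action.
\end{fact}

\emph{Remark:} The cited tests are distributions over finitely many challenges; see also \cite[Proposition 2]{Xiao}. Taking the conjunction of the challenges of positive probability gives the form above.

\begin{lemma}\label{lem:tests}
The tests in Fact~\ref{fact:tests} can be taken to have three generators. Moreover, consider a sequence of finite actions on sets $V$, with subsets $V'$ such that $|V'|/|V|$ is bounded away from zero. If all but $o(|V|)$ points of $V'$ pass and are mapped into $V'$ by each generator, then the machine halts.
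\end{lemma}

\textit{Proof.} For the second claim, restrict each generator to the points of $V'$ that it maps into $V'$, and extend it to a permutation of $V'$. This changes each tested word at $o(|V|)$ points. The failing fraction in $V'$ tends to zero, so the machine halts.

For the first claim, let the given test have $d$ generators. Using generators $g_1,g_2,g_3$, call $v$ \emph{marked} if $g_3v=v$, and put $s_j:=g_1^{-j}g_2g_1^j$ for $0\leq j<d$. The new test requires that some $g_1^jv$, $0\leq j<d$, be marked. If $v$ itself is marked, it also requires that all $s_jv$ be marked and that $v$ pass the old test for the generators $s_j$. These are all conditions on which words fix $v$.

Given an action on $\Omega$ in which every point passes the old test, use $\Omega\times(\Z/d\Z)\times\{0,1\}$. Let $g_1$ increment the second coordinate $j$, let $g_2$ act on $\Omega$ as the $j$-th old generator, and let $g_3$ flip the last bit unless $j=0$. Every point passes. Conversely, if the failing fraction for the new test tends to zero, the marked points have density at least $1/d-o(1)$. The second claim, applied to them and the old test, shows that the machine halts. \hfill$\square$

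\subsection{One Rule for Infinitely Many Tests}
Let $K$ be as in Theorem~\ref{thm:rules}. For a nonempty word $u$ whose symbols are integer points of the box, let $\bar u$ be the mean of its symbols. Put
\[
P_u:=\{p:\|p-\bar u\|_\infty\leq1/|u|\}.
\]
As $K$ is $\Pi_2$, we can compute machines indexed by pairs $(u,j)$, $j\geq 0$, such that
\begin{equation}
P_u\cap K\neq\emptyset\iff\text{machine $(u,j)$ halts for every $j$}.\label{eq:halt}
\end{equation}
Enumerate the pairs as $(u_e,j_e)$, $e=0,1,\ldots$, and let test $e$ be the three-generator test of machine $(u_e,j_e)$.

Call the six symbols $g_i^{\pm1}$ \emph{letters}. \emph{Program $e$} has one block for each word of test $e$. The block consists of the symbol $\#$, followed by the letters of that word in the order in which they act. If a bit is written under each symbol of the program, the bits at the ends of the blocks form the \emph{record}.

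To allocate space to the programs we use Toeplitz sequences, a standard device in tilings \cite{HM}. Let $\nu$ be the $2$-adic valuation. A binary sequence $z$ \emph{codes} a $2$-adic integer $\varphi$ if $z_i\equiv\nu(\varphi+i)\pmod2$ whenever $\varphi+i\neq0$. The first $2^{e+2}$ symbols $z_0,z_1,\ldots$ determine $\varphi$ modulo $2^{e+1}$. Indeed, if $\nu(\varphi-\tilde\varphi)=k\leq e$, some $i$ in this range has $\nu(\varphi+i)=k+1$, and then $\nu(\tilde\varphi+i)=k$.

Define $X$ to be the set of five-track sequences $(\theta,z,z',\iota,\beta)$ of the following kind. The symbols of $\theta$ are integer points of the box, those of $\iota$ are letters or $\#$, and the other tracks are binary. We require that $z$ and $z'$ code some $\varphi$ and $\varphi'$ such that, for every $e$:
\begin{quote}
if $\nu(\varphi'-\varphi)=e$ and $u_e$ occurs in $\theta$, then $\iota$ is a periodic repetition of program $e$, and in each period the record given by $\beta$ is accepted by test $e$.
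\end{quote}
Any violation is witnessed by finitely many symbols and finitely many digits of $\varphi,\varphi'$, and the witnesses can be enumerated. Projecting away the compact $2$-adic coordinates shows that $X$ is an effectively closed subshift. Take the tiles given by Fact~\ref{fact:tiles}.

The rule $\mcL$ has generators $H,N,U,\tau,g_1,g_2,g_3$. A colour is a tile together with a value $\chi\in\{1,2,3\}$. The label of the tile supplies the values $\theta,z,z',\iota,\beta$, and $\theta$ is the weight. At a point $v$ the rule demands the following.
\begin{itemize}
\item[(R1)] $H$ commutes at $v$ with $N$, with $U$ and with each letter. The tiles at $Hv$ and $Nv$ match the tile at $v$ as its east and north neighbours.
\item[(R2)] For each letter $g$, the values $\theta,z,z'$ at $gv$ equal those at $v$.
\item[(R3)] $\theta(Uv)=\theta(v)$, $z(Uv)=z(v)$ and $z'(Uv)=z'(Hv)$.
\item[(R4)] If $\iota(v)=\#$ then $\tau v=v$. If $\iota(Hv)$ is a letter $g$, then $\tau Hv=Hg\tau v$.
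\item[(R5)] If $\beta(v)=1$ then $\tau v=v$. Otherwise $\chi(\tau v)\neq\chi(v)$.
\end{itemize}
Thus $\tau$ accumulates the letters read since the last $\#$, and $\beta$ reports whether their product fixes the point.

\subsubsection{Proof that $\Fr(\mcL)\subseteq K$}
Take models whose unsatisfied fraction tends to zero and whose average weight tends to $p$. Here ``almost all'' means all but $o(|V|)$ points. For any fixed radius, almost all points have only satisfied points within that radius.

The \emph{row} of $v$ is the sequence of labels at $v,Hv,H^2v,\ldots$. By (R1), for almost all $v$ the points $H^iN^jv$ carry a valid square patch of tiles of any fixed size. By compactness, a central segment of fixed length in a sufficiently large valid patch occurs in a tiling of the plane. So, for any fixed length, the row of almost every point begins with a word of $X$.

Fix $\ell$, and pass to a subsequence along which, for each word $u$ of length $\ell$, the fraction of rows whose $\theta$-track begins with $u$ converges. Call the limit $\phi(u)$. Suppose $\phi(u)>0$, and take any $e$ with $u_e=u$. Let $V_e$ be the set of points whose row has two properties: its $\theta$-track begins with $u$, and its first $2^{e+2}$ symbols of $z$ and $z'$ agree with codes of some $\varphi,\varphi'$ with $\nu(\varphi'-\varphi)=e$.

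By (R1) and (R3), for almost all $v$, passing from $v$ to $Uv$ preserves the initial segments of $\theta$ and $z$ and shifts that of $z'$ by one place. This adds one to $\varphi'-\varphi$. Hence, for almost every $v$ whose $\theta$-track begins with $u$, one of the points $U^yv$, $0\leq y<2^{e+1}$, lies in $V_e$. Therefore
\[
|V_e|/|V|\geq2^{-e-1}\phi(u)-o(1).
\]
By (R1) and (R2), each letter maps almost all points of $V_e$ into $V_e$.

For almost all $v\in V_e$, the definition of $X$ shows that the first two periods' worth of the row contain a complete copy of program $e$ with an accepted record. Suppose that the block of a word $w$ ends at position $i$. Induction along the block, using (R4) and (R1), gives
\[
\tau H^iv=H^iwv.
\]
By (R5), $\beta(H^iv)=1$ if and only if $wv=v$. So almost all points of $V_e$ pass test $e$, and by Lemma~\ref{lem:tests} machine $(u_e,j_e)$ halts.

This holds for every $e$ with $u_e=u$. By \eqref{eq:halt}, $\bar u$ is within $1/\ell$ of $K$. Since $H$ is a permutation, $p=\sum_u\phi(u)\bar u$, and convexity puts $p$ within $1/\ell$ of $K$. As $\ell$ is arbitrary, $p\in K$.

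\subsubsection{Proof that $K\subseteq\Fr(\mcL)$}
Let $p\in K$, and set $\theta_i:=\lfloor(i+1)p\rfloor-\lfloor ip\rfloor$ coordinatewise, for $i\in\Z$. These points lie in the box, and $p\in P_u$ for every word $u$ occurring in $\theta$. Call $e$ \emph{active} if $u_e$ occurs in $\theta$. By \eqref{eq:halt}, each active $e$ has a finite action $\Omega_e$ in which every point passes test $e$.

Fix $n$, and let $\Omega$ be the product of the $\Omega_e$ over active $e$ with $2^e\leq n$. Put $V:=\Omega\times[1:n]^3$, with points $(\omega,i,j,y)$. Let $H,N,U$ increment $i,j,y$ cyclically. Fix a sequence $z$ coding $0$.

In layer $y$, put $e=\nu(y)$ and $z'_i:=z_{i+y}$, so that $z'$ codes $y$. If $e$ is active, let the letters act on the factor $\Omega_e$, and let $\iota$ repeat program $e$. Otherwise let them act trivially, and let $\iota$ be constantly $\#$. Write $w_i$ for the product of the letters read since the last $\#$, up to and including position $i$. Define
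\[
\tau(\omega,i,j,y):=(w_i\omega,i,j,y),\qquad\beta_i:=[w_i\omega=\omega].
\]
For each $(\omega,y)$, the bi-infinite sequence $(\theta,z,z',\iota,\beta)$ belongs to $X$. Choose a tiling with this row, and copy its square $[1:n]^2$ onto the points $(\omega,\cdot,\cdot,y)$. Let $\chi$ properly three-colour the nontrivial cycles of $\tau$.

Conditions (R1)--(R5) hold at every point with $i,j,y<n$. The unsatisfied fraction is thus at most $3/n$, and the average weight $n^{-1}\sum_{i=1}^n\theta_i$ tends to $p$. This completes the proof of Theorem~\ref{thm:rules}. \hfill$\square$

\section{Consequences for Two Transmitters}\label{sec:two}
For $M=2$ we write the points of the dominant face as $(R^0,c+s,c-s)$, and describe $K$ in the coordinates $(R^0,s)$.

\begin{corollary}
For every computable concave $\psi:[-1,1]\to[0,\infty)$, there are a finite two-transmitter MAC and an integer $c$ such that $R^1+R^2\leq2c$ on $\mcC_0$ and \eqref{eq:psi} holds.
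\end{corollary}

\textit{Proof.} The set $\{(R^0,s):|s|\leq1,\ 0\leq R^0\leq\psi(s)\}$ has a computable distance function. Apply Theorem~\ref{thm:main}. \hfill$\square$

\emph{Remarks:} The choice $\psi(s)=\sqrt{1-s^2}$ gives a half-disc. If $r_1,r_2,\ldots$ computably lists the rationals in $(-1,1)$, then $\psi(s)=1-\sum_k2^{-k-1}|s-r_k|$ gives a corner at each of them, which no ordinary capacity region of a finite MAC can have. By \cite[Theorem 3]{ZNF}, the same curves lie on the threshold for bounded distributed state estimation over these channels.

\begin{corollary}
There is a fixed finite two-transmitter MAC for which the set of rational triples in $\mcC_0$ is $\Pi_2$-complete. In particular, membership cannot be decided even with an oracle for the halting problem.
\end{corollary}

\textit{Proof.} Membership is $\Pi_2$ for every finite MAC, since it says that for each $k$ some point of $\mcR$ lies within $1/k$ of the triple. Let $J$ be a $\Pi_2$-complete set of positive integers, and put $v_e:=(1-4^{-e},2^{-e})$. Let $K$ be the convex hull of the compact set formed by $(0,0)$, $(0,1)$, $(1,0)$ and the points $v_e$, $e\in J$.

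A polytope meets $K$ if and only if, for each $k$, it comes within $2^{-k}$ of the hull of the three fixed points and the $v_e$ indexed by some subset of $J\cap[1:k]$. The choice of subset is a bounded quantifier, so $K$ is $\Pi_2$ and Theorem~\ref{thm:main} applies. The $v_e$ lie on the strictly concave curve $R^0=1-s^2$. Hence $(1-4^{-e},c+2^{-e},c-2^{-e})\in\mcC_0$ if and only if $e\in J$. \hfill$\square$

The last consequence concerns the classical planar region, with no common message. The structure $\R_{\mathrm{an},\exp}$ is the real field with exponentiation and all restricted analytic functions. With real parameters, it defines every \emph{finite-letter} region. By this we mean a region obtained from finitely many linear inequalities in rates and entropies, over finitely many variables of bounded cardinality, using quantifiers over distributions, convex hulls and closures.

\begin{corollary}
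There is a finite two-transmitter MAC whose region $\mcC_0\cap\{R^0=0\}$ is not definable in $\R_{\mathrm{an},\exp}$ with real parameters. It therefore has no finite-letter formula, even one with arbitrary real constants chosen for that channel.
\end{corollary}

\textit{Proof.} Let $\alpha\in(0,1)$ be a noncomputable limit of a computable decreasing sequence of rationals. The set $K=\{0\}\times[0,\alpha]$ is $\Pi_2$. Take the corresponding channel, with integer $c\geq2$. For $0<\delta\leq1/2$ define
\[
\ell(\delta):=2c-\max\{R^1+R^2:\ (0,R^1,R^2)\in\mcC_0,\ R^1-R^2\geq2(\alpha+\delta)\}.
\]
The maximum is over a compact set that contains $(0,c+\alpha,0)$ and misses the dominant face, so $\ell(\delta)>0$.

Suppose the region is definable. Then so is $\ell$. Every definable function is eventually bounded by some iterate $\exp_m$ of the exponential \cite{vdDM}. Hence $\ell(1/k)\geq1/\exp_m(k)$ for all $k\geq k_0$. Any $(0,R^1,R^2)\in\mcR$ with $2c-R^1-R^2<1/\exp_m(k)$ and $k\geq k_0$ then certifies that
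\[
\alpha>(R^1-R^2)/2-1/k.
\]
These certificates can be enumerated. They approach $\alpha$, because $\mcR$ has points arbitrarily close to $(0,c+\alpha,c-\alpha)$. So $\alpha$ is computable, a contradiction. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}
The dominant faces of zero-error capacity regions of finite noisy MACs were characterised, up to a common shift of the private rates. Any shape allowed by convexity, by discarding the common message and by enumeration of codes was shown to occur. The proof identified the face of a suitable channel with the frequency set of a local rule, and then realised every compact convex $\Pi_2$ set by such a rule.

The converse relies on noise in the closed pipes, so the corresponding classification for noiseless channels is not settled here. It also remains to describe the boundary away from the dominant face, and to find which shapes persist with feedback, the case relevant to closed-loop stabilisation.

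\end{document}
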